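# A sharp order condition for the estimation of weak Markov-switching AR(p) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centered autoregression of order $p$ whose coefficients follow a hidden Markov chain with $K\ge2$ states and whose errors are only uncorrelated. The moment estimator of this model is known to be consistent and asymptotically normal under a rank hypothesis on a Jacobian matrix. We compute the generic rank for all $K$ and $p$. When $p\ge K+1$, this removes the hypothesis for almost every parameter and gives the exact number of lags required. We then obtain the limit law of all global minimizers of the moment criterion. When $p\le K$, the hypothesis never holds, and on an open set of parameters no other method can repair this, even for bounded and geometrically mixing noises. There the law of the process does not identify the parameter if $p<K$, and the minimax risk is at least of order $1/\log n$ if $p=K$.

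**Keywords:** Weak white noise, Markov-switching models, Method of moments, Identifiability, Asymptotic normality, Minimax lower bound.

## 1. Introduction

Let $(\Delta_t)_{t\in\mathbb Z}$ be an unobserved stationary Markov chain on $\{1,\dots,K\}$, $K\ge 2$, with transition matrix $P=(p_{ss'})$ and invariant law $\pi$. We observe $X_1,\dots,X_n$, where

$$X_t=\sum_{i=1}^p a_i(\Delta_t)X_{t-i}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z. \tag{1.1}$$

The process $(\eta_t)$ is a weak white noise: it is centered and uncorrelated, but need not be independent or a martingale difference. Since its scale can be absorbed in $f$, we take $\mathbb E\eta_t^2=1$. Model (1.1) is called a weak ARHMC($p$) model.

For independent errors with a parametric law, likelihood theory is available (Douc et al., 2004), and identifiability has recently been established for nonlinear Gaussian models with several lags (Balsells-Rodas et al., 2026). Neither result covers a noise with unknown dependence. For such a noise the natural statistics are the autocovariances, which are those of an ARMA process (Francq and Zakoïan, 2001; Zhang and Stine, 2001; Cavicchioli, 2014).

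The closest work is that of Boubacar Maïnassara, Bra and Rabehasaina (2026b), hereafter BBR, which extends their study of the case $p=1$ (2026a). Theorems 2 and 3 of BBR state that a moment equation has a consistent and asymptotically normal root near the true parameter, *provided that the Jacobian of the moments has full rank*. They do not determine when this happens. We improve these theorems in three ways.

1. We determine the generic rank. The hypothesis can hold only if $p\ge K+1$ and at least $K^2+(K-1)p$ lags are used, and it then holds almost everywhere (Theorem 1).
2. In that range we prove consistency and asymptotic normality for almost every parameter, with no rank hypothesis. The criterion is minimized over the whole parameter space, rather than in an unknown neighborhood of the true value (Theorem 2).
3. We show that the condition $p\ge K+1$ is sharp among all estimators (Theorem 3).

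Section 2 contains the assumptions and the results on the moment estimator. Section 3 treats the case $p\le K$, and Section 4 concludes. All proofs are in Section 5.

## 2. Parametrization and Assumptions

Let $\mathbf A(s)$ be the companion matrix with first row $(a_1(s),\dots,a_p(s))$. Let $\mathbf Q_m$ be the block matrix whose $(s,s')$ block is $p_{s's}\mathbf A(s)^{\otimes m}$, and write $\rho(\cdot)$ for the spectral radius. The parameter $\theta=(a,P,f)$ ranges over

$$\Theta=\{\theta:\ p_{ss'}>0,\ f(s)\ne0\ \text{for all } s,s',\ \ \rho(\mathbf Q_2)<1\}.$$

This is an open semialgebraic subset of $\mathbb R^d$, where $d=K^2+Kp$. A property is *generic* if it holds outside the zero set of a nonzero polynomial, hence on an open set of full measure. The true parameter is $\theta_0$, and $\alpha_\eta$ denotes the strong mixing coefficients of the noise. We use the following assumptions.

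- **(A1)** The noise $(\eta_t)$ is strictly stationary, ergodic and independent of $(\Delta_t)$.
- **(A2)** For some $\nu>0$, $\ \mathbb E|\eta_0|^{4+2\nu}+\sum_{h\ge0}\alpha_\eta(h)^{\nu/(2+\nu)}<\infty$.
- **(A3)** $\mathbb EX_0^4<\infty$.

The first two are taken from BBR. The third is implicit in their Theorem 3, because for $p\ge2$ the matrix $\boldsymbol I$ below is undefined without it. Their proof uses a stronger condition, of order $8+4\nu$ (see their Lemma 3).

### 2.1. Parameter estimation of Model (1.1)

Under (A1), the stationary solution of (1.1) is

$$X_t=\sum_{i\ge0}\psi_{t,i}\eta_{t-i},\qquad \psi_{t,i}=[\mathbf A(\Delta_t)\cdots\mathbf A(\Delta_{t-i+1})]_{11}\,f(\Delta_{t-i}). \tag{2.1}$$

By Theorem 1 of BBR, $\gamma_k(\theta)=\mathbb EX_0X_k$ is a polynomial in $a$, $P$ and $c_s=\pi_sf(s)^2$, divided by $\det(\mathrm{Id}-\mathbf Q_2)$. In particular it is rational in $\theta$.

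Put $\underline X_t=(X_t,\dots,X_{t-p+1})'$ and

$$Z_t=(\underline X_{t+k}\otimes\underline X_t)_{1\le k\le N},\qquad \Psi(\theta)=\mathbb E_\theta Z_t.$$

Let $\hat\Psi_n$ be the vector of the corresponding sample means, and let $J(\theta)$ be the Jacobian of $\Psi$. The estimator of BBR is a root of

$$J(\theta)'\{\Psi(\theta)-\hat\Psi_n\}=0, \tag{2.2}$$

and their hypothesis is $\operatorname{rank}J(\theta_0)=d$.

**Theorem 1.** *Let $r=\min\{K^2+Kp,\ 2Kp-p+1\}$. For every $L\ge1$, the Jacobian of $(\gamma_0,\dots,\gamma_{L-1})$ has rank at most $\min(L,r)$ on $\Theta$, with equality for generic $\theta$. Consequently, $J(\theta)$ has rank $d$ for some $\theta\in\Theta$ if and only if*

$$p\ge K+1\qquad\text{and}\qquad N\ge K^2+(K-1)p, \tag{2.3}$$

*and it then has rank $d$ for generic $\theta$.*

See Section 5.1 for the proof.

**Remark 1.** The count $p^2N\ge d$ used in BBR is therefore not sufficient. The rank hypothesis fails everywhere when $p=1$. It also fails in their centered simulation design $K=p=2$, where there are $8$ parameters and the rank is at most $7$.

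### 2.2. Asymptotic properties

Consider the set of global minimizers

$$\hat\Theta_n=\operatorname*{arg\,min}_{\theta\in\Theta}\|\Psi(\theta)-\hat\Psi_n\|.$$

Its elements solve (2.2). It cannot be a singleton, since $\Psi$ is invariant under relabeling of the states.

For $V\subset\Theta$ and a class $\mathcal N$ of noises, define the minimax risk

$$R_n(V,\mathcal N)=\inf_{\tilde\theta_n}\ \sup_{\theta\in V,\ \eta\in\mathcal N}\mathbb E\|\tilde\theta_n-\theta\|,$$

where the infimum is over all measurable functions of $X_1,\dots,X_n$. Let $\mathcal N(\nu,M)$ be the class of weak white noises that satisfy (A1) and for which the quantity in (A2) is at most $M$.

**Theorem 2.** *Assume (2.3) and (A1). For generic $\theta_0\in\Theta$ the following statements hold, the exceptional set being independent of the noise.*

*(i) The set $\Psi^{-1}(\Psi(\theta_0))$ is finite, say $\{\theta^1=\theta_0,\theta^2,\dots,\theta^m\}$, and each $J_j=J(\theta^j)$ has rank $d$.*

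*(ii) Almost surely, $\hat\Theta_n=\{\hat\theta_n^1,\dots,\hat\theta_n^m\}$ for all large $n$, and $\hat\theta_n^j\to\theta^j$.*

*(iii) Under (A2) and (A3), the series $\boldsymbol I=\sum_{h\in\mathbb Z}\operatorname{Cov}(Z_0,Z_h)$ converges absolutely and*

$$\big(\sqrt n(\hat\theta_n^j-\theta^j)\big)_{j\le m}\xrightarrow{\ \mathcal D\ }\big((J_j'J_j)^{-1}J_j'G\big)_{j\le m},$$

*where $G$ is centered Gaussian with covariance $\boldsymbol I$.*

*(iv) If $\rho(\mathbf Q_4)<1$ at $\theta_0$, then $\theta_0$ has a neighborhood $V$ such that $R_n(V,\mathcal N(\nu,M))=O(n^{-1/2})$ for all $\nu$ and $M$.*

The proof is in Section 5.2. The component $j=1$ gives the consistency and the limit law stated in BBR.

## 3. Estimating weak ARHMC(p) models when $p\le K$

Theorem 1 leaves open the possibility that an estimator using more than the autocovariances succeeds when $p\le K$. The next result excludes this on an open set.

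**Theorem 3.** *Let $p\le K$. There are a nonempty open set $U\subset\Theta$, on which $\rho(\mathbf Q_4)<1$, and constants $C_0>0$ and $\rho_0\in(0,1)$ with the following properties. Let $\mathcal N_0$ be the class of weak white noises satisfying (A1), $|\eta_t|\le5$ and $\alpha_\eta(h)\le C_0\rho_0^h$. Let $V\subset U$ be open and nonempty.*

*(i) If $p<K$, every generic $\theta_0\in U$ lies on a submanifold $\mathcal F$ of dimension at least $K(K-p)-1\ge1$ with the following property. There are noises $\eta^\theta\in\mathcal N_0$, $\theta\in\mathcal F$, such that all the pairs $(\theta,\eta^\theta)$ give the same law to $(X_t)_{t\in\mathbb Z}$. In particular $\inf_nR_n(V,\mathcal N_0)>0$.*

*(ii) If $p=K$, then $\liminf_n\,(\log n)\,R_n(V,\mathcal N_0)>0$.*

Section 5.3 contains the proof. Since $\mathcal N_0\subset\mathcal N(\nu,M)$ for large $M$, Theorems 2 and 3 yield a dichotomy.

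**Corollary 1.** *Fix $\nu>0$ and a sufficiently large $M$. The following are equivalent.*

*(a) $p\ge K+1$.*

*(b) Almost every $\theta_0\in\Theta$ with $\rho(\mathbf Q_4)<1$ has a neighborhood $V$ such that $R_n(V,\mathcal N(\nu,M))=O(n^{-1/2})$.*

*(c) Statement (b) holds with $o(1/\log n)$ in place of $O(n^{-1/2})$.*

## 4. Conclusion

Locally uniform root-$n$ estimation of almost every weak ARHMC($p$) model is possible exactly when the autoregressive order exceeds the number of regimes. In that case the moment estimator achieves this rate.

Three questions are not settled here. We do not know whether the finite set in Theorem 2 consists only of relabelings and sign changes of $f$. We do not know whether exact non-identifiability extends to $p=K$. Finally, the rank deficiency for $p\le K$ holds on all of $\Theta$, but the lower bounds for arbitrary estimators are proved only on an open subset.

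## 5. Proofs

### 5.1. Proof of Theorem 1

Let $D_i=\operatorname{diag}(a_i(1),\dots,a_i(K))$ and

$$\mathbf M(z)=\mathrm{Id}-\sum_{i=1}^pz^iP^iD_i,\qquad \det\mathbf M(z)=\sum_{j=0}^{Kp}\delta_jz^j,\qquad\delta_0=1.$$

The first lemma is an ARMA order bound of the kind obtained in the papers cited in Section 1. We prove it because the exact moving-average order matters here.

**Lemma 1.** *Every $\gamma_k$ is a polynomial function of*

$$\Phi(\theta)=(\delta_1,\dots,\delta_{Kp},\gamma_0,\dots,\gamma_{(K-1)p})\in\mathbb R^{2Kp-p+1}.$$

*Proof.* For $k\ge0$, let $u_k$ be the row vector with entries $\mathbb E(X_0X_k1_{\{\Delta_k=s\}})$, so that $\gamma_k=u_k\mathbf 1$. By (2.1) and (A1), $\mathbb E(X_0\eta_k\mid\Delta)=0$ for $k\ge1$, and $\mathbb E(X_0X_{k-i}\mid\Delta)$ depends only on the chain up to time $\max(0,k-i)$. The Markov property gives

$$u_k=\sum_{i=1}^pu_{|k-i|}P^{\min(i,k)}D_i,\qquad k\ge1.$$

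Suppose that $P$ is invertible, and set $u_{-j}=u_jP^{-j}$ for $1\le j<p$. Then $u_k=\sum_iu_{k-i}P^iD_i$ for all $k\ge1$, and $u_{-j}\mathbf 1=\gamma_j$. Convolve this recursion on the right with the adjugate of $\mathbf M$, which has degree at most $(K-1)p$, and multiply by $\mathbf 1$. This gives

$$\sum_{j=0}^{Kp}\delta_j\gamma_{|k-j|}=0,\qquad k>(K-1)p.$$

The identity extends to singular $P$ by continuity. For $j\ge1$ we have $|k-j|<k$, because $j-k<p<k$. Induction on $k$ concludes. ∎

Lemma 1 proves the upper bound on the rank. For the lower bound we compute a tangent space at one well-chosen point, a standard device for moment varieties (on this subject see Améndola et al., 2018).

**Lemma 2.** *For a row vector $c$, write $c\,\mathbf M(z)^{-1}\mathbf 1=\sum_k\bar\gamma_kz^k$. On the affine space $\{(a,P,c):P\mathbf 1=\mathbf 1\}$, the polynomial map $(\bar\gamma_0,\dots,\bar\gamma_{L-1})$ has rank $\min(L,r)$ at some point.*

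*Proof.* Put $\phi_s(z)=1-\sum_ia_i(s)z^i$. Choose

$$P=\mathrm{Id},\qquad c=\mathbf 1',\qquad \phi_s(z)=(1-z/\zeta_s)^p,$$

where $\zeta_1,\dots,\zeta_K$ are distinct nonzero reals. Let $T$ be the space of rational functions spanned by the derivatives of $c\,\mathbf M(z)^{-1}\mathbf 1$ with respect to the parameters at this point.

The derivatives in $c_s$ and $a_i(s)$ are $1/\phi_s$ and $z^i/\phi_s^2$. They span

$$S=\operatorname{span}\{(z-\zeta_s)^{-j}:\ 1\le s\le K,\ p\le j\le2p\},\qquad\dim S=K(p+1).$$

Increasing $p_{ss'}$ and decreasing $p_{ss}$ by the same amount gives the derivative

$$-\frac1{\phi_s}\Big(\frac{z\phi_{s'}'}{\phi_{s'}}-\frac{z\phi_s'}{\phi_s}\Big)=-\frac p{\phi_s}\Big(\frac{\zeta_{s'}}{z-\zeta_{s'}}-\frac{\zeta_s}{z-\zeta_s}\Big).$$

The last term belongs to $S$. Hence

$$T=S+\operatorname{span}\{E_{ss'}:s\ne s'\},\qquad E_{ss'}(z)=\frac{(\zeta_{s'}-\zeta_s)^p}{(z-\zeta_{s'})(z-\zeta_s)^p}. \tag{5.1}$$

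Let $\varrho=(\varrho_1,\dots,\varrho_K)$ be a family of polynomials of degree at most $p-2$. Define $\langle\varrho,F\rangle=\sum_s\operatorname{Res}_{\zeta_s}(\varrho_sF)$ for $F\in T$. By partial fractions, the common kernel of these linear forms is $S$. Since $\varrho_sE_{ss'}=O(z^{-3})$ at infinity, its residues sum to zero, and so

$$\langle\varrho,E_{ss'}\rangle=\varrho_{s'}(\zeta_{s'})-\varrho_s(\zeta_{s'}).$$

These numbers all vanish exactly when the $K$ polynomials agree on $\{\zeta_1,\dots,\zeta_K\}$. Evaluation on this set has rank $\min(K,p-1)$. Therefore

$$\dim T=K(p+1)+(K-1)\min(K,p-1)=r.$$

The Wronskian of a basis of $T$ is a nonzero rational function, so it is nonzero at some real $z_0\notin\{\zeta_s\}$. By (5.1), replacing each $\zeta_s$ by $\zeta_s-z_0$ translates $T$. We may thus assume that $z_0=0$. The first $r$ Taylor coefficients at $0$ are then coordinates on $T$, which proves the lemma. ∎

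**Proof of Theorem 1.** The change of variables $(a,P,f)\mapsto(a,P,c)$ is a local diffeomorphism. Let $\theta_\varepsilon$ be obtained from $\theta$ by replacing $a_i$ with $\varepsilon^ia_i$. This multiplies $\psi_{t,i}$ by $\varepsilon^i$.

At $\varepsilon=0$ the matrix $\mathbf Q_2$ is nilpotent. So, whatever $a$ is, $\theta_\varepsilon\in\Theta$ for small $\varepsilon$, and $\gamma_k(\theta_\varepsilon)$ is jointly analytic in $(\varepsilon,\theta)$. Consequently

$$\varepsilon^{-k}\gamma_k(\theta_\varepsilon)=\sum_{i\ge0}\varepsilon^{2i}\,\mathbb E(\psi_{0,i}\psi_{k,k+i})\longrightarrow\mathbb E(\psi_{0,0}\psi_{k,k})$$

as $\varepsilon\to0$, together with the derivatives in $\theta$.

The row vectors $v_k=(\mathbb E\,\psi_{0,0}\psi_{k,k}1_{\{\Delta_k=s\}})_s$ satisfy $v_0=c$ and $v_k=\sum_{i\le\min(k,p)}v_{k-i}P^iD_i$. The limit above is therefore $\bar\gamma_k$.

By Lemma 2, some minor of order $\min(L,r)$ of the Jacobian of $(\bar\gamma_k)_{k<L}$ is a nonzero polynomial. It is thus nonzero at some point where $P$ and $c$ are positive. For small $\varepsilon>0$, the Jacobian of $(\gamma_k)_{k<L}$ has rank at least $\min(L,r)$ at the corresponding $\theta_\varepsilon$. Its minors are rational functions, so this rank is attained generically.

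If $p\ge2$, the entries of $\Psi$ are $\gamma_0,\dots,\gamma_{N+p-1}$, with repetitions, and the maximal rank of $J$ is $\min(N+p,r)$. If $p=1$, the rank is at most $r=2K<d$. Finally, $r=d$ is equivalent to $K^2-1\le(K-1)p$, that is, to $p\ge K+1$. This gives (2.3). ∎

### 5.2. Proof of Theorem 2

The next lemma follows the truncation method of Francq and Zakoïan (1998), which BBR also use.

**Lemma 3.** *Under (A1)–(A3), the series $\boldsymbol I$ converges absolutely and $\sqrt n\{\hat\Psi_n-\Psi(\theta_0)\}$ converges in law to $G$. If $\rho(\mathbf Q_4)<1$ at $\theta_0$, then $\mathbb E_\theta\|\hat\Psi_n-\Psi(\theta)\|^2\le C/n$, uniformly in $\theta$ near $\theta_0$ and $\eta\in\mathcal N(\nu,M)$.*

*Proof.* By Jensen's inequality,

$$\mathbb E(X_0^4\mid\Delta)\ge\Big(\sum_i\psi_{0,i}^2\Big)^2\ge\sum_i\psi_{0,i}^4.$$

Hence $\mathbb E\psi_{0,i}^4\to0$. By the Markov property this sequence has the form $u'\mathbf Q_4^iv$, and a linear recurrent sequence that tends to zero does so geometrically. Thus $\|\psi_{0,i}\|_4\le C\varkappa^i$ for some $\varkappa<1$.

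Each entry of $Z_t$ is a sum $\sum_{i,j\ge0}A_t^{ij}E_t^{ij}$ with

$$A_t^{ij}=\psi_{t+k,i}\psi_{t+l,j},\qquad E_t^{ij}=\eta_{t+k-i}\eta_{t+l-j},\qquad |k|,|l|\le N+p.$$

We have $\|A_t^{ij}\|_2\le C\varkappa^{i+j}$ and $\|E_t^{ij}\|_{2+\nu}\le C$. Take two such terms, and let $b$ be the sum of their four indices. By independence,

$$\operatorname{Cov}(A_0E_0,\tilde A_h\tilde E_h)=\mathbb E(A_0\tilde A_h)\operatorname{Cov}(E_0,\tilde E_h)+\operatorname{Cov}(A_0,\tilde A_h)\,\mathbb EE_0\,\mathbb E\tilde E_0.$$

This is always $O(\varkappa^b)$. Suppose that $h'=|h|-b-2(N+p)>0$. Davydov's (1968) inequality gives $|\operatorname{Cov}(E_0,\tilde E_h)|\le C\alpha_\eta(h')^{\nu/(2+\nu)}$. The geometric convergence of $P^{h'}$ gives $|\operatorname{Cov}(A_0,\tilde A_h)|\le C\varkappa^{b+h'}$, after increasing $\varkappa$ if necessary. Therefore

$$\sum_h|\operatorname{Cov}(A_0E_0,\tilde A_h\tilde E_h)|\le C(1+b)\varkappa^b. \tag{5.2}$$

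Summing over the indices proves the absolute convergence and the variance bound. When $\rho(\mathbf Q_4)<1$, all the constants are uniform as stated.

Now keep only the terms with $i+j\le b_0$. The resulting process is a function of a finite window of $(\Delta,\eta)$. It has a moment of order $2+\nu$, and its mixing coefficients raised to the power $\nu/(2+\nu)$ are summable. These are the hypotheses of Ibragimov's (1962, Theorem 1.7) central limit theorem, which we apply to linear combinations of the entries.

By (5.2), the normalized sum of the remaining centered terms has a variance that tends to $0$ as $b_0\to\infty$, uniformly in $n$. The truncated long-run covariances tend to $\boldsymbol I$. The limit law follows. ∎

**Proof of Theorem 2.** We use the following facts on semialgebraic sets (Bochnak et al., 1998, Sections 2.8, 2.9 and 9.3).

- Such a set is a finite disjoint union of semialgebraic analytic submanifolds.
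- Closures and semialgebraic images do not increase dimension, injective images preserve it, and $\dim(\bar A\setminus A)<\dim A$.
- The image of a continuous semialgebraic map has a finite semialgebraic partition such that the fibers over any one piece are homeomorphic (Hardt's theorem).

Partition $\mathcal M=\Psi(\Theta)$ into finitely many such submanifolds, over each of which the fibers are homeomorphic. Let $\mathcal Z$ be the closure of the union of the following sets: the pieces of dimension less than $d$, the sets $\bar A\setminus A$ for the other pieces $A$, and $\Psi(\{\operatorname{rank}J<d\})$.

By Theorem 1, $\dim\mathcal Z<d$ and $\Psi$ is locally injective on a dense open set. Hence the semialgebraic set $\Psi^{-1}(\mathcal Z)$ has empty interior, and lies in the zero set of a nonzero polynomial. Take $\theta_0$ outside this set, and put $y_0=\Psi(\theta_0)$.

The fiber over $y_0$ consists of points where $J$ has rank $d$. It is discrete and semialgebraic, hence finite. This proves (i).

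Near $y_0$, the set $\mathcal M$ coincides with a single piece of dimension $d$. So $\Psi$ has smooth local inverses $\iota_j$, defined on a neighborhood of $y_0$ in $\mathcal M$, with $\iota_j(y_0)=\theta^j$. All the nearby fibers have $m$ points, so they equal $\{\iota_1(y),\dots,\iota_m(y)\}$.

By the tubular neighborhood theorem, each $x$ close to $y_0$ has a unique nearest point $\mathrm{pr}(x)$ in $\mathcal M$. The map $\mathrm{pr}$ is smooth, and its derivative at $y_0$ is the orthogonal projection onto the common range of the $J_j$. Thus $\iota_j\circ\mathrm{pr}$ has derivative $(J_j'J_j)^{-1}J_j'$ at $y_0$.

The chain is mixing, so $(\Delta,\eta)$ is ergodic under (A1), and $\hat\Psi_n\to y_0$ almost surely. Statement (ii) follows with $\hat\theta_n^j=\iota_j\circ\mathrm{pr}(\hat\Psi_n)$. Lemma 3 and the delta method give (iii).

For (iv), let $\tilde\theta_n=\iota_1\circ\mathrm{pr}(\hat\Psi_n)$ if $\hat\Psi_n$ lies in a small fixed ball around $y_0$, and $\tilde\theta_n=\theta_0$ otherwise. For $\theta$ close enough to $\theta_0$ we have $\|\tilde\theta_n-\theta\|\le C\|\hat\Psi_n-\Psi(\theta)\|$. Lemma 3 concludes. ∎

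### 5.3. Proof of Theorem 3

Let $U$ be the set of parameters with positive transition probabilities such that, for all $i$, all $s'$ and all $s\ge2$,

$$|a_i(s')|<\varepsilon,\qquad|f(1)-1|<\varepsilon,\qquad|f(s)-\tfrac14|<\varepsilon,\qquad p_{s's}<\varepsilon.$$

Regime 1 is thus dominant, and the other regimes have a smaller volatility. For small $\varepsilon$ we have $U\subset\Theta$ and $\rho(\mathbf Q_4)<1$ on $U$.

In this section $c$ and $C$ are positive constants that depend only on $K$ and $p$. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform in everything else. We write $a(1)=(a_i(1))_{i\le p}$, and $B$ for the backshift operator.

**Proposition 1.** *There are $\varepsilon$, $C_0$ and $\rho_0$ such that the following holds for all $\theta_0\in U$ and $0<\tau\le\varepsilon$. Let $\mathcal F_\tau$ be the set of $\theta\in U$ that have the same autocovariances as $\theta_0$ and whose $a(1)$ is within distance $\tau$ of that of $\theta_0$. One can choose noises $\eta^\theta\in\mathcal N_0$, $\theta\in\mathcal F_\tau$, so that the resulting law $\mathbb Q_\theta$ of $(X_t)$ depends on $\theta$ only through $a(1)$. Moreover, the laws of $(X_1,\dots,X_n)$ under $\mathbb Q_\theta$ and $\mathbb Q_{\theta_0}$ are within $Cne^{-c/\tau}$ in total variation.*

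We first prescribe the law of $X$. We then invert the linear map that sends the law of the noise to the law of $X$, and show that the result is the law of a mixing white noise.

#### Step 1: the law of the observations

The recursion for $\psi_{t,i}$ gives $|\psi_{t,i}|\le o(1)8^{-i}$ for $i\ge1$. Since $\mathbb Ef(\Delta_0)^2=1+o(1)$, we obtain

$$\sum_{k\in\mathbb Z}4^{|k|}\,|\gamma_k(\theta_0)-1_{\{k=0\}}|=o(1).$$

Take the logarithm in this weighted convolution algebra, and separate positive and negative powers. This yields

$$\sum_k\gamma_k(\theta_0)z^k=\frac{\varsigma^2}{b(z)b(1/z)},\qquad b(z)=1-\sum_{j\ge1}b_jz^j,\qquad \sum_j4^j|b_j|+|\varsigma^2-1|=o(1).$$

Let $g$ be the density proportional to $(5-v^2)_+$, which has mean $0$ and variance $1$. Let $g_\tau$ be its convolution with the centered Gaussian law of variance $\tau$. The functions $g_\tau$ are uniformly bounded and Lipschitz, and they tend uniformly to $g$ as $\tau\to0$. They satisfy

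$$|(\log g_\tau)'|+|(\log g_\tau)''|\le C/\tau\ \text{ on }[-5,5],\qquad g_\tau(v)\le Ce^{-c/\tau}\ \text{ for }|v|\ge\tfrac52. \tag{5.3}$$

Indeed, the bounds on the first derivative and on the tail hold because $g$ is supported in $[-\sqrt5,\sqrt5]$. Every such Gaussian convolution satisfies $(\log g_\tau)''\ge-1/\tau$. Finally $(\log g_\tau)''\le0$, since convolution preserves log-concavity.

Put $w(v)=\min\{1,(4-|v|)_+\}$. Fix Lipschitz functions $\chi_0,\chi_1,\chi_2$ supported in $[-1,1]$, with $\int v^i\chi_j(v)\,dv=1_{\{i=j\}}$ for $0\le i,j\le2$. For a past $x=(x_{-j})_{j\ge1}$ with entries in $[-5,5]$, set

$$m_\theta(x)=\sum_ia_i(1)x_{-i},\qquad\ell(x)=\sum_jb_jx_{-j},$$

$$q_\theta(v\mid x)=w(v-m_\theta(x))\,g_\tau(v-m_{\theta_0}(x))+\sum_{i=0}^2d_i(x)\chi_i(v). \tag{5.4}$$

The $d_i(x)$ are chosen so that the moments of order $0,1,2$ of $q_\theta(\cdot\mid x)$ equal $1$, $\ell(x)$ and $\ell(x)^2+\varsigma^2$.

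We have $d_i=o(1)$, so $q_\theta(\cdot\mid x)$ is a probability density supported in $[-5,5]$. The functions $m_\theta$, $m_{\theta_0}$, $\ell$ and $d_i$ have Lipschitz constant $o(1)4^{-j}$ in $x_{-j}$. Hence, for small $\varepsilon$,

$$d_{TV}\big(q_\theta(\cdot\mid x),q_\theta(\cdot\mid x')\big)\le\sum_{j\ge1}4^{-j}1_{\{x_{-j}\ne x'_{-j}\}}. \tag{5.5}$$

This is a contraction condition of Dobrushin type.

Generate $X_1,X_2,\dots$ from (5.4), with $X_t=0$ for $t\le0$. If two copies with different pasts are coupled maximally at each step, (5.5) shows by induction that they disagree at time $t$ with probability at most $2^{-t}$. The shifted laws therefore converge to a stationary law $\mathbb Q_\theta$, which depends on $\theta$ only through $a(1)$. Under $\mathbb Q_\theta$, the process $b(B)X_t$ is a white noise of variance $\varsigma^2$. So $X$ is centered and has autocovariances $\gamma_k(\theta_0)$.

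The first terms in (5.4) for $\theta$ and for $\theta_0$ coincide when $|v-m_{\theta_0}|\le5/2$. By (5.3), the two kernels are within $Ce^{-c/\tau}$ in total variation at any common past. The weights in (5.5) sum to $1/3$. In the stepwise maximal coupling, the two processes thus disagree at each time with probability at most $\frac32Ce^{-c/\tau}$. Summing over $n$ consecutive times and passing to the limit gives the total variation bound of Proposition 1.

#### Step 2: a change of coordinates

Fix $\theta\in\mathcal F_\tau$, and keep zero initial values. Put $Y=\phi_1(B)X$ and $e=f(1)\eta$. Equation (1.1) becomes

$$Y_t=\lambda_{\Delta_t}e_t+\sum_{j\ge1}\beta_j(\Delta_t)Y_{t-j},\qquad\lambda_s=\frac{f(s)}{f(1)},\qquad\sum_j\beta_j(s)z^j=1-\frac{\phi_s(z)}{\phi_1(z)}. \tag{5.6}$$

In regime 1 this reads $Y_t=e_t$. For $s\ge2$ and small $\varepsilon$, we have $\frac15\le\lambda_s\le\frac13$ and $\sum_j4^j|\beta_j(s)|\le\frac12$.

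For the process of Step 1, $Y$ takes its values in $\mathcal Y=[-4,4]$. The density of $(Y_1,\dots,Y_n)$ is $\mathbf q_n=q_1\cdots q_n$, where

$$q_t=w(y_t)\kappa_t,\qquad\kappa_t=g_\tau(y_t+m_\theta-m_{\theta_0})+\sum_id_i\,\chi_i(y_t+m_\theta)>0.$$

Here $m_\theta$, $m_{\theta_0}$ and $d_i$ are viewed as functions of $y_1,\dots,y_{t-1}$.

For a continuous function $F$ on $\mathcal Y^n$, let $[F]_k$ be the least constant such that

$$|F(y)-F(y')|\le[F]_k\sum_{j\le k}4^{j-k}|y_j-y_j'|$$

whenever $y$ and $y'$ agree after time $k$. Then $\|F\|_k=\sup|F|+[F]_k$ is a Banach algebra norm, and $[F]_{k-1}\le[F]_k/4$.

**Lemma 4.** *The following bounds hold uniformly in $t$ and $\tau$.*

*(a) $\|q_t\|_t\le C$, and $q_t\ge c_1>0$ when $|y_t|\le2$.*

*(b) $[\log\kappa_t]_{t-1}\le C$.*

*(c) For any $y',y''\in\mathcal Y^{t-1}$, the function $v\mapsto\log\kappa_t(y',v)-\log\kappa_t(y'',v)$ is $C$-Lipschitz on $\mathcal Y$.*

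*Proof.* The absolute values of the coefficients of $1/\phi_1$, weighted by $4^j$, have sum $1+o(1)$. Hence $[m_\theta]_{t-1}+[d_i]_{t-1}\le C$ and $\|m_\theta-m_{\theta_0}\|_{t-1}\le C\tau$. It follows that $\|\kappa_t\|_t\le C$.

For $|y_t|\le2$ we have $\kappa_t\ge g(2)-o(1)$, and $g(2)>0$. This proves (a), and also (b) and (c) on that range. For $|y_t|\ge2$ we have $\kappa_t=g_\tau(y_t+m_\theta-m_{\theta_0})$. There (b) and (c) follow from the two derivative bounds in (5.3), since the factor $\tau$ cancels $1/\tau$. ∎

Let $h_{t,s}$ be the map that replaces the coordinate $y_t$ by $\lambda_sy_t+\sum_j\beta_j(s)y_{t-j}$. It is the identity if $s=1$. If $s\ge2$, the new coordinate lies in $[-2,2]$.

Let $H_{t,s}$ be the push-forward by $h_{t,s}$, which is a contraction of $L^1(\mathcal Y^n)$. By (5.6), if $(e_1,\dots,e_n)$ has density $\mu_n$ and is independent of the chain, then $(Y_1,\dots,Y_n)$ has density $T_n\mu_n$, where

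$$T_k=\mathbb E(H_{k,\Delta_k}\cdots H_{1,\Delta_1}).$$

We must solve $T_n\mu_n=\mathbf q_n$ with $\mu_n\ge0$.

#### Step 3: inversion

Consider formal series $\sum_\omega c_\omega\omega$, where $\omega$ runs over the words in the letters $H_{t,s}$, $t\in\mathbb Z$, $s\ge2$, including the empty word. For $\Lambda\ge1$, the series with finite norm $\sum|c_\omega|\Lambda^{|\omega|}$ form a Banach algebra. A series whose letters have times in $[1,n]$ acts on $L^1(\mathcal Y^n)$. Call a word $k$-*local* if all its times lie in $[k-|\omega|,k]$.

**Lemma 5.** *Fix $\Lambda$. For small $\varepsilon$ we have $T_k=\mathbf C_k\cdots\mathbf C_1$, where $\mathbf C_k$ is invertible and $\mathbf C_k^{-1}-\mathrm{Id}$ is a series of $k$-local words, with positive times and norm $o(1)$. After translation of the times by $-k$, the series $\mathbf C_k^{-1}$ converges in norm as $k\to\infty$.*

*Proof.* We use an operator version of the forward filter of a hidden Markov chain. For $s\ge2$, set $\Pi_{0,s}=\pi_s\mathrm{Id}$ and define recursively

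$$V_{k,s}=p_{1s}\mathrm{Id}+\sum_{s'\ge2}(p_{s's}-p_{1s})\Pi_{k-1,s'},$$

$$\mathbf C_k=\mathrm{Id}+\sum_{s\ge2}(H_{k,s}-\mathrm{Id})V_{k,s},\qquad\Pi_{k,s}=H_{k,s}V_{k,s}\mathbf C_k^{-1}.$$

If the $\Pi_{k-1,s}$ have norm at most $1$, then $V_{k,s}$ has norm at most $K\varepsilon$, and $\mathbf C_k-\mathrm{Id}$ has norm at most $2\Lambda K^2\varepsilon$. So $\mathbf C_k$ is invertible. The map $(\Pi_{k-1,s})_s\mapsto(\Pi_{k,s})_s$ preserves the unit ball and has Lipschitz constant $o(1)$ on it. After translation of the times it does not depend on $k$. The convergence follows from the contraction principle.

Products of $k$-local words are $k$-local. If the words of the $\Pi_{k-1,s}$ are $k$-local, so are those of $V_{k,s}$ and $\mathbf C_k^{\pm1}$. The additional letter makes those of $\Pi_{k,s}$ $(k+1)$-local. This proves locality by induction.

Finally, let $T_{k,s}=\mathbb E(1_{\{\Delta_k=s\}}H_{k,\Delta_k}\cdots H_{1,\Delta_1})$. The Markov property gives $T_{k,s}=H_{k,s}\sum_{s'}p_{s's}T_{k-1,s'}$. Since $H_{k,1}=\mathrm{Id}$ and $\sum_sT_{k-1,s}=T_{k-1}$, induction yields $T_k=\mathbf C_kT_{k-1}$ and $T_{k,s}=\Pi_{k,s}T_k$ for $s\ge2$. ∎

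#### Step 4: positivity

The next lemma is the main estimate. Its proof is in the spirit of the inductive approach to cluster expansions (Dobrushin, 1996).

**Lemma 6.** *For small $\varepsilon$ there are continuous functions $u_{j,l}(y_1,\dots,y_l)$, $1\le j\le l$, with $\|u_{j,l}\|_j\le2^{j-l}$, such that for all $0\le k\le n$,*

$$\mathbf C_{k+1}^{-1}\cdots\mathbf C_n^{-1}\mathbf q_n=\mathbf q_n\exp\Big(\sum_{k<l\le n}U_{k,l}\Big),\qquad U_{k,l}=\sum_{k<j\le l}u_{j,l}. \tag{5.7}$$

*Proof.* We use downward induction on $k$, the case $k=n$ being trivial. Suppose that (5.7) holds for some $k\ge1$, and call its value $Z$. The bounds on the $u_{j,l}$ give

$$[U_{k,l}]_k\le\sum_{j>k}4^{k-j}2^{j-l}\le2^{k-l}. \tag{5.8}$$

Write $Z=\mathbf q_k\prod_{k<l\le n}w(y_l)e^{G_l}$, with $G_l=\log\kappa_l+U_{k,l}$. By Lemma 4(b) and (5.8), $[G_l]_k\le C2^{k-l}$.

*Action of a letter.* Let $1\le t\le k$ and $s\ge2$. Let $\hat h$ replace $y_t$ by the point of $\mathcal Y$ nearest to $\lambda_s^{-1}(y_t-\sum_j\beta_j(s)y_{t-j})$. The bounds on $\lambda_s$ and $\beta_j(s)$ give $[F\circ\hat h]_i\le6[F]_i$ for every $i$.

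The function $q_t$ vanishes when $|y_t|=4$. So $q_t\circ\hat h$ vanishes outside the range of $h_{t,s}$, and in particular when $|y_t|>2$. By Lemma 4(a), every bounded $F$ therefore satisfies

$$H_{t,s}(\mathbf q_kF)=\mathbf q_k\,W\,(F\circ\hat h),\qquad W=\frac{q_t\circ\hat h}{\lambda_s\max(q_t,c_1)}\prod_{t<l\le k}\frac{\kappa_l\circ\hat h}{\kappa_l}.$$

The first factor of $W$ depends only on $y_1,\dots,y_t$ and has $\|\cdot\|_t\le C$. The logarithm of the factor with index $l$ depends only on $y_1,\dots,y_l$. It is bounded by $C4^{t-l}$ by Lemma 4(b), and it has $[\cdot]_l\le C$ by Lemma 4(b) and (c). Consequently

$$\sup|W|\le C,\qquad[W]_k\le C4^{k-t}.$$

*Action of a word.* Let $\omega$ be $k$-local, with positive times. Iterating the last identity gives $H_\omega(\mathbf q_kF)=\mathbf q_kW_\omega\,(F\circ\hat h_\omega)$. Here $\hat h_\omega$ is a composition of $|\omega|$ maps $\hat h$, and $W_\omega$ is a product of $|\omega|$ factors $W$, each composed with at most $|\omega|$ such maps. Since $k-t\le|\omega|$ for every letter, the product rule gives

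$$\|W_\omega\|_k\le C^{|\omega|}\big(1+|\omega|\,24^{|\omega|}\big)\le C_1^{|\omega|},$$

where $C_1$ depends only on $K$ and $p$. The map $\hat h_\omega$ fixes the coordinates after $k$, so

$$H_\omega Z=Z\,W_\omega\exp\Big(\sum_{k<l\le n}\Gamma_{\omega,l}\Big),\qquad\Gamma_{\omega,l}=G_l\circ\hat h_\omega-G_l.$$

We have $[\Gamma_{\omega,l}]_k\le C6^{|\omega|}2^{k-l}$. Because $\mathcal Y$ is bounded, we also have $\sup|\Gamma_{\omega,l}|\le C2^{k-l}$, whatever the length of $\omega$.

*Summation.* Apply Lemma 5 with $\Lambda=36C_1$, and write $\mathbf C_k^{-1}=\mathrm{Id}+\sum_\omega c_\omega\omega$. Put $S_{k-1}=1$ and

$$S_l=1+\sum_\omega c_\omega W_\omega\exp\Big(\sum_{k<i\le l}\Gamma_{\omega,i}\Big),\qquad k\le l\le n.$$

Then $\mathbf C_k^{-1}Z=ZS_n$. The inequality $\|e^F-1\|_k\le e^{\sup|F|}\|F\|_k$ and the preceding bounds give

$$\|S_l-S_{l-1}\|_k\le C2^{k-l}\sum_\omega|c_\omega|\Lambda^{|\omega|}=o(1)\,2^{k-l}.$$

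For $\varepsilon$ small, independently of $k$, $n$ and $\tau$, all the $S_l$ lie in the ball $\|S-1\|_k\le\frac12$. On this ball the logarithm is defined and $2$-Lipschitz. Hence $u_{k,l}=\log S_l-\log S_{l-1}$ satisfies $\|u_{k,l}\|_k\le2^{k-l}$, and (5.7) holds for $k-1$.

The function $u_{k,l}$ is built only from $\mathbf C_k$, from $q_1,\dots,q_l$ and from the $u_{j,i}$ with $k<j\le i\le l$. It therefore does not depend on $n$. ∎

Taking $k=0$ in (5.7), we obtain

$$\mu_n:=T_n^{-1}\mathbf q_n=\prod_{l\le n}\tilde q_l\ \ge0,\qquad\tilde q_l=q_le^{U_{0,l}}.$$

Integrate $T_n\mu_n=\mathbf q_n$ over $y_n$. Since $T_{n-1}$ is invertible, we get $\int\mu_n\,dy_n=\mu_{n-1}$, with $\mu_0=1$. The $\mu_n$ thus define a process $(e_t)_{t\ge1}$ with values in $\mathcal Y$. By continuity, $\tilde q_l$ is a probability density in $y_l$ for every past.

#### Step 5: properties of the noise

*Mixing.* Suppose that two pasts of length $l-1$ agree in their last $j$ coordinates, and put $k=l-1-j$. Write $U_{0,l}=U_{k,l}+\sum_{i\le k}u_{i,l}$. By (5.8), Lemma 4(b) and the bound $\sup|u_{i,l}|\le2^{i-l}$, the ratio of the two densities $\tilde q_l$ lies between $\exp(-C2^{-j})$ and $\exp(C2^{-j})$.

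We now use a coupling argument as in Bressaud et al. (1999). Start from two arbitrary pasts, and couple the two copies maximally at each step. From the starting time, or from any disagreement, the waiting time $\sigma$ until the next disagreement satisfies, conditionally on the history,

$$\mathbb P(\sigma=\infty)\ge e^{-2C},\qquad\mathbb P(\sigma=j+1)\le C2^{-j}.$$

Hence $\mathbb E(z^\sigma;\sigma<\infty)\le\vartheta$ for some constants $z>1$ and $\vartheta<1$. Summing over the successive disagreements gives

$$\sum_{h\ge1}z^h\,\mathbb P(\text{disagreement after exactly }h\text{ steps})\le\frac{\vartheta}{1-\vartheta}.$$

The strong mixing coefficients of $(e_t)_{t\ge1}$ are therefore at most $C_0\rho_0^h$, with $\rho_0=1/z$. These constants do not depend on $\theta_0$, $\theta$ or $\tau$.

*Stationarity.* Let $F$ be a continuous function on $\mathcal Y^{L+1}$. The operator $T_{k-1}$ preserves the marginal of the coordinates with index at least $k$, and so does its inverse. Thus

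$$\mathbb EF(e_k,\dots,e_{k+L})=\int F(y_k,\dots,y_{k+L})\ \mathbf C_k^{-1}\cdots\mathbf C_{k+L}^{-1}\mathbf q_{k+L}\ dy.$$

Expand the operator in words, and translate the times by $-k$. The coefficients converge in $\ell^1$ by Lemma 5. Each word contributes the expectation of a fixed continuous function of $(Y_{k+t})_t$, bounded by $\sup|F|$, and this expectation converges by Step 1. So the shifted laws of $e$ converge weakly to a stationary law on $\mathcal Y^{\mathbb Z}$.

From now on $e$ has this law and is independent of $\Delta$. The mixing bound passes to the limit for covariances of continuous cylinder functions with values in $[0,1]$, and then to events by approximation.

Since $\sum_j|\beta_j(s)|\le\frac18$, Equation (5.6) has a unique bounded solution on $\mathbb Z$, which is a continuous function of $(\Delta,e)$ for the product topology. Passing to the limit, we see that the stationary solution of (1.1) with $\eta^\theta=e/f(1)$ has law $\mathbb Q_\theta$.

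*Whiteness.* The solution of (5.6) has the form $Y_t=\sum_{i\ge0}\xi_{t,i}e_{t-i}$. The $\xi_{t,i}$ are functions of the chain, and $\sum_i|\xi_{t,i}|\le1$ because $\lambda_s+\sum_j|\beta_j(s)|\le1$. Moreover $\xi_{t,i}=1_{\{i=0\}}$ when $\Delta_t=1$.

Put $\upsilon(h)=\mathbb Ee_0e_h$. Then $\mathbb EY_0Y_h=\mathcal L\upsilon(h)$, where

$$\mathcal L\upsilon(h)=\sum_{i,j}\mathbb E(\xi_{0,i}\xi_{h,j})\,\upsilon(h+i-j).$$

On $\ell^\infty(\mathbb Z)$ we have $\|\mathcal L-\mathrm{Id}\|\le4\,\mathbb P(\Delta_0\ne1)\le4K\varepsilon<1$, so $\mathcal L$ is injective.

Under $\mathbb Q_\theta$, the second moments of $X$ are $\gamma_k(\theta_0)=\gamma_k(\theta)$. These are the moments that a white noise of unit variance produces with the parameter $\theta$, and the same is then true of $Y$. Injectivity gives $\upsilon(h)=f(1)^21_{\{h=0\}}$. In particular the sample means of $e$ tend to $0$ in $L^2$, so $\mathbb Ee_0=0$. Finally $|\eta_t^\theta|\le4/f(1)\le5$. Thus $\eta^\theta\in\mathcal N_0$, and Proposition 1 is proved. ∎

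**Proof of Theorem 3.** (i) Let $p<K$. The rational map $\theta\mapsto(\Phi(\theta),a(1))$ takes its values in $\mathbb R^{2Kp+1}$. Its rank is constant near a generic $\theta_0\in U$. Its level set through $\theta_0$ is therefore, locally, a submanifold $\mathcal F\subset U$ of dimension at least

$$d-2Kp-1=K(K-p)-1.$$

By Lemma 1, $\mathcal F\subset\mathcal F_\varepsilon$. Since $a(1)$ is constant on $\mathcal F$, Proposition 1 gives the same law of $X$ for all $\theta\in\mathcal F$. Two distinct points of $V$ on such a submanifold give $\inf_nR_n(V,\mathcal N_0)>0$.

(ii) Let $p=K$, and take a generic $\theta_0\in V$. The level set of $\Phi$ through $\theta_0$ is locally a submanifold of dimension at least $d-(2Kp-p+1)=K-1\ge1$. For every small $\tau$, it contains a point $\theta\in V$ with $\|\theta-\theta_0\|=\tau$. This point belongs to $\mathcal F_\tau$ by Lemma 1.

We conclude by Le Cam's two-point argument. Any estimator satisfies $\|\tilde\theta_n-\theta\|+\|\tilde\theta_n-\theta_0\|\ge\tau$. Integrating this inequality against the minimum of the two laws of Proposition 1 gives

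$$R_n(V,\mathcal N_0)\ge\frac\tau2\big(1-Cne^{-c/\tau}\big).$$

The choice $\tau=c/(2\log n)$ completes the proof. ∎
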